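# Extended ASP Tableaux beyond Tight Programs: Loops, Unfolding, and Extended Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Järvisalo and Oikarinen showed that Extended ASP Tableaux corresponds to Extended Resolution on tight normal logic programs. We determine the relationship for all finite propositional normal programs, applying Extended Resolution to a polynomial-size translation that unrolls the stability test. Extended Resolution polynomially simulates the tableaux. In the other direction, for every positive dependency graph (up to isolated vertices), the worst-case overhead is its number of loops, within a polynomial factor. In particular, there are programs of size $O(n)$ whose proofs in Extended ASP Tableaux and in ASP-DRUPE all have length at least $2^n-1$. Adding case splits, folding and unfolding gives a calculus that is polynomially equivalent to Extended Resolution on all normal programs, even if only one well-founded deduction is allowed. These results are instances of one exact trade-off. We also separate Extended ASP Tableaux from ASP Tableaux by tight programs of size $O(n)$ with proof lengths $O(n)$ and $2^{\Omega(n)}$, respectively.

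**Keywords:** answer set programming, tableau method, Extended Resolution, loop formulas, unfold/fold transformations, proof complexity

## 1 Introduction

In answer set programming (ASP), a problem is described by a logic program whose stable models (Gelfond and Lifschitz 1988) are its solutions. A solver that reports the absence of stable models has implicitly constructed a refutation. The shortest refutations in the underlying proof system therefore limit what any search heuristic can achieve, and proof complexity (Cook and Reckhow 1979) provides the means to compare such limits.

Gebser and Schaub (2006) described the inferences of ASP solvers by ASP Tableaux ($\mathsf{ASP\text{-}T}$). Järvisalo and Oikarinen (2008) added a rule for defining new atoms, obtaining Extended ASP Tableaux ($\mathsf{E\text{-}ASP\text{-}T}$). They proved that this system simulates Tseitin's (1968) Extended Resolution ($\mathsf{E\text{-}RES}$) on sets of clauses, and that $\mathsf{E\text{-}RES}$ simulates it on *tight* programs, those without positive recursion. They also separated $\mathsf{E\text{-}ASP\text{-}T}$ from $\mathsf{ASP\text{-}T}$ by the pigeonhole principle.

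Positive recursion is usually handled by loop formulas (Lin and Zhao 2004), of which there may be exponentially many. Lifschitz and Razborov (2006) showed, under a complexity assumption, that no polynomial-size equivalent formula exists in general. Their result forbids new variables, so it gives no bound for systems with extension. The later proof format ASP-DRUPE (Alviano et al. 2019) combines extension with explicit loop nogoods. It is simulated by ASP-QRAT (Chew et al. 2024), a conditionally optimal system that works on a translation into quantified Boolean formulas. To our knowledge, no unconditional superpolynomial lower bound on normal programs has been published for $\mathsf{E\text{-}ASP\text{-}T}$ or ASP-DRUPE.

This work removes the tightness assumption. We apply $\mathsf{E\text{-}RES}$ to a faithful polynomial-size translation of normal programs, and we compare it both with $\mathsf{E\text{-}ASP\text{-}T}$ and with a calculus that also has case splits, folding and unfolding. Suppose that, among the atoms of the input program, only those in a set $K$ may be unfolded. Let $\mu$ be the number of distinct sets $L\setminus K$, where $L$ ranges over the loops. Theorem 5.1 shows the following.

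- $\mathsf{E\text{-}RES}$ polynomially simulates both tableau systems.
- An $\mathsf{E\text{-}RES}$ proof of size $s$ for a program $\Pi$ yields a tableau proof of length $O(s)+(\mu+1)|\Pi|^{O(1)}$ with at most $\mu$ well-founded deductions.
- For every dependency graph, after adding isolated vertices, some program that is easy for $\mathsf{E\text{-}RES}$ requires $\mu$ such deductions.

The case $K=\emptyset$ shows that the equivalence of Järvisalo and Oikarinen extends precisely to the graph classes with polynomially many loops, among classes closed under adding isolated vertices. When $K$ contains every atom, we obtain an equivalence for all normal programs. Thus a few local rewriting steps suffice to reach the strength of $\mathsf{E\text{-}RES}$ within the language of logic programs. Rewriting characterizations of this strength are known for graphs (Pitassi and Urquhart 1995) and circuits (Krajíček 2026). Finally, we give separations between the three tableau systems that are optimal up to the constant in the exponent.

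Sections 2 and 3 fix the translation and the known proof systems. Section 4 introduces the rewriting steps. The simulations and separations are proved in Section 5.

## 2 Preliminaries

We recall the notions of ASP that we need and define the translation into clauses.

### 2.1 Normal Logic Programs and Stable Models

A *normal logic program* $\Pi$ is a finite set of rules $h\leftarrow B$. The head $h$ is a propositional atom or $\bot$. The body $B$ is a set of default literals $a$ and ${\sim}a$, and $B^+$ is the set of its unnegated atoms. We write $\mathsf{atom}(\Pi)$ for the set of atoms of $\Pi$, assumed non-empty. The size $|\Pi|$ is the sum of $1+|B|$ over all rules.

The *positive dependency graph* $\mathsf{Dep}^+(\Pi)$ has vertex set $\mathsf{atom}(\Pi)$ and an edge from $h$ to $b$ whenever $h\leftarrow B$ is a rule with $h\ne\bot$ and $b\in B^+$. A *loop* of a directed graph $G$ is a non-empty set $L$ of vertices such that for all $a,b\in L$ there is a path of positive length from $a$ to $b$ inside $L$. The set of loops is $\mathsf{loop}(G)$. A program is *tight* if its graph has no loops. The *external bodies* of a set $Z$ of atoms are
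$$\mathsf{eb}(Z)=\{B\mid (h\leftarrow B)\in\Pi,\ h\in Z,\ B^+\cap Z=\emptyset\}.$$

Inside formulas, we read a body as the conjunction of its literals. The *completion* of $\Pi$ (Clark 1978) consists of
$$a\leftrightarrow\bigvee_{(a\leftarrow B)\in\Pi}B\quad\text{for each atom }a,\qquad\qquad \neg B\quad\text{for each rule }\bot\leftarrow B.$$
Its models, viewed as sets of atoms, are the *supported models*.

A set $U\subseteq M$ is *unfounded in $M$* if $B^+\cap U\neq\emptyset$ for every rule $h\leftarrow B$ with $h\in U$ and $B$ true in $M$. We use the standard characterization of stability (see Leone et al. 1997): $M$ is a *stable model* if and only if it is supported and no non-empty set is unfounded in it. A program without stable models is *unsatisfiable*.

### 2.2 ASP as SAT

The *clausal completion* $\mathsf{comp}(\Pi)$ has the atoms as variables, together with a variable $x_B$ for each body. It consists of the usual clauses for $x_B\equiv\bigwedge B$ and $a\equiv\bigvee_{(a\leftarrow B)\in\Pi}x_B$, and the unit clause $\{\bar x_B\}$ for each rule $\bot\leftarrow B$.

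To capture stability, we unroll the usual fixpoint computation. Let $A=\mathsf{atom}(\Pi)$ and $n=|A|$. For $W\subseteq A$ and $a\in A$, put
$$g^{W,0}_a=\begin{cases}a&\text{if }a\in W,\\ \mathsf{false}&\text{otherwise,}\end{cases}\qquad
g^{W,t+1}_a=g^{W,t}_a\wedge\bigwedge_{(a\leftarrow B)\in\Pi}\Big(B\to\bigvee_{b\in B^+}g^{W,t}_b\Big),\tag{1}$$
and let $g^W_a=g^{W,n}_a$. We regard $g^W$ as a polynomial-size circuit, that is, a sequence of gate definitions $e\equiv l_1\wedge l_2$ with literals $l_1,l_2$. On input $M$, it computes the greatest subset of $W$ that is unfounded in $M$ (Lemma 3.1).

The *staged completion* $\mathsf{scomp}(\Pi)$ consists of $\mathsf{comp}(\Pi)$, the clauses defining the gates of $g^A$, and the unit clauses $\neg g^A_a$ for $a\in A$. Its satisfying assignments correspond bijectively to the stable models. Remark 3.2 shows that a translation by level numberings has the same complexity in $\mathsf{E\text{-}RES}$, up to a polynomial.

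## 3 Proof Systems for ASP and SAT

One system *polynomially simulates* another if every proof in the second has a counterpart in the first whose length is polynomial in the length of that proof and the size of the program. Two systems that simulate each other are *polynomially equivalent*.

### 3.1 Extended Resolution

An $\mathsf{E\text{-}RES}$ derivation is a sequence of clauses obtained from initial clauses by resolution and extension. An extension adds the three clauses for $e\equiv l_1\wedge l_2$, where $e$ is new. We also admit weakening and the axioms $\{x,\bar x\}$, which do not shorten refutations. A *proof* is a derivation of the empty clause. The *size* of a derivation is the sum of $1+|C|$ over its clauses $C$. This is polynomially related to the number of clauses and the input size.

We describe derivations by reasoning with arbitrary formulas and abbreviations, that is, in Extended Frege. By Cook and Reckhow (1979), such a derivation of a clause $C$ from clauses $\mathcal C$ converts, with polynomial overhead, into an $\mathsf{E\text{-}RES}$ proof for $\mathcal C$ together with the unit clauses negating $C$. Adding the literals of $C$ to every line gives an $\mathsf{E\text{-}RES}$ derivation of $C$ from $\mathcal C$.

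A derivation is *short* if its size is bounded by a fixed polynomial in the size of the programs concerned. Our short derivations use case distinctions over atoms and rules, and inductions with polynomially many steps. They also use the polynomial-size proofs of the pigeonhole principle (Cook 1976).

A family $u=(u_a)_{a\in A}$ of formulas describes a set of atoms. We write $u\subseteq u'$, $u\subseteq W$ and $u=\emptyset$ for the evident formulas, and $u\cap W$ for the family with $u_a$ replaced by $\mathsf{false}$ outside $W$. The formula $\mathsf{Unf}(u)$ states that $u$ is unfounded. It is the conjunction of
$$u_a\to a\quad(a\in A),\qquad\qquad u_h\wedge B\to\bigvee_{b\in B^+}u_b\quad\big((h\leftarrow B)\in\Pi,\ h\neq\bot\big).$$

**Lemma 3.1.** *For every $W\subseteq A$, the following have short derivations from the gate definitions of $g^W$:*

*(i) $g^W\subseteq W$ and $\mathsf{Unf}(g^W)$;*

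*(ii) $\mathsf{Unf}(u)\wedge (u\subseteq W)\to (u\subseteq g^W)$, for a family $u$ of variables.*

*Proof.* (i): By (1), the stages decrease, so they are contained in $W$ and contain only true atoms. Introduce stage $n+1$ by extension. For $0\le t\le n$, let $e_{t,a}=g^{W,t}_a\wedge\neg g^{W,t+1}_a$. Since the stages decrease, $\neg e_{t,a}\vee\neg e_{t',a}$ holds for $t<t'$. By the pigeonhole principle, there is a $t\le n$ for which all $e_{t,a}$ are false, so stages $t$ and $t+1$ agree. By (1), agreement of two consecutive stages passes to the next pair. Hence stages $n$ and $n+1$ agree, which gives $\mathsf{Unf}(g^W)$.

(ii): We derive $u\subseteq g^{W,t}$ by induction on $t$. The case $t=0$ is immediate. Suppose that $u\subseteq g^{W,t}$ and that $u_a$ holds. Every true body of $a$ has a positive atom in $u$, and hence in $g^{W,t}$. Thus $g^{W,t+1}_a$ holds. ∎

**Remark 3.2.** In the style of Ben-Eliyahu and Dechter (1994), one may instead add to the completion a number $\nu_a$ of $k=\lceil\log_2(n+1)\rceil$ bits for each atom, with the constraints
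$$a\to\bigvee_{(a\leftarrow B)\in\Pi}\Big(B\wedge\bigwedge_{b\in B^+}\nu_b<\nu_a\Big).$$
These have short derivations from $\mathsf{scomp}(\Pi)$ once $\nu_a$ is defined as the least $t$ with $\neg g^{A,t}_a$. Conversely, the constraints and $\mathsf{Unf}(g^A)$ yield $g^A_a\to\nu_a\ge t$ by induction on $t\le 2^k$, and hence $g^A=\emptyset$. So the two translations have polynomially related complexity in $\mathsf{E\text{-}RES}$.

### 3.2 ASP Tableaux

An ASP tableau for $\Pi$ is a binary tree of entries $\mathbf T\phi$ and $\mathbf F\phi$, where $\phi$ is an atom or a body. We identify entries with literals of $\mathsf{comp}(\Pi)$. The rules of Gebser and Schaub (2006), listed in Figure 1 of Järvisalo and Oikarinen (2008), then take two forms.

- A *cut* branches into $\mathbf T\phi$ and $\mathbf F\phi$.
- A *deduction* adds a literal of an admissible clause whose other literals are all false on the branch.

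The admissible clauses are those of $\mathsf{comp}(\Pi)$ and the *unfounded-set clauses*
$$\{\bar h,x_{B_1},\dots,x_{B_m}\},\quad\text{where }h\in Z\text{ and }\mathsf{eb}(Z)\subseteq\{B_1,\dots,B_m\}\text{ for some }Z\subseteq A.\tag{2}$$
The clauses of $\mathsf{comp}(\Pi)$ account for the root entry $\mathbf F\bot$ and for rules (b)–(g), (h§) and (i§) of that figure. The clauses (2) account for the well-founded and loop rules (h†), (i†), (h‡) and (i‡). We call a deduction *well-founded* if its clause is not in $\mathsf{comp}(\Pi)$.

An $\mathsf{ASP\text{-}T}$ proof is a tableau in which every branch contains complementary entries. Its length is the number of entries. The system is sound and complete. Every unsatisfiable program has a proof of length $2^{O(|\Pi|)}$, obtained by cutting on all atoms and bodies.

The next lemma is the usual conversion of a search tree into a resolution proof.

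**Lemma 3.3.** *If an $\mathsf{ASP\text{-}T}$ proof has length $\ell$, then the clauses used in its deductions have a resolution refutation with $O(\ell)$ clauses.*

*Proof.* Working upwards, assign to each node a clause whose literals all have their complements on the path to that node. At a leaf, take an axiom $\{x,\bar x\}$. At an inner node, keep the clause of a child if it does not depend on the child's entry. Otherwise, at a cut, resolve the clauses of the two children. At a deduction, resolve the clause of the child with the clause of the deduction. The root receives the empty clause. ∎

## 4 Extended ASP Tableaux with Rewriting

We now allow the rules of a program to be rewritten before the tableau is built.

**Definition 4.1.** A *step* $\Pi\Rightarrow\Pi'$ is one of the following.

- **Extension.** Add $p\leftarrow D_1,\dots,p\leftarrow D_k$, where $k\geq1$, the atom $p$ is new, and the $D_i$ are sets of default literals over $\mathsf{atom}(\Pi)$.
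- **Case split.** If $z\leftarrow{\sim}y$ is the only rule for the atom $z$, replace a rule $h\leftarrow B$ with $h\ne z$ by $h\leftarrow B\cup\{{\sim}y\}$ and $h\leftarrow B\cup\{{\sim}z\}$.
- **Folding.** If $p\leftarrow D$ is the only rule for the atom $p$, replace a rule $h\leftarrow B\cup D$ with $h\ne p$ by $h\leftarrow B\cup\{p\}$.
- **Unfolding of $b$.** Let $b\leftarrow D_1,\dots,b\leftarrow D_k$, with $k\ge1$, be all the rules for the atom $b$. Replace a rule $h\leftarrow B\cup\{b\}$ with $h\ne b$ and $b\notin B$ by the rules $h\leftarrow B\cup D_i$, $1\le i\le k$.

A proof for $\Pi$ in *Rewriting ASP Tableaux* ($\mathsf{R\text{-}ASP\text{-}T}$) is a sequence $\Pi=\Pi_0\Rightarrow\dots\Rightarrow\Pi_m$ followed by an $\mathsf{ASP\text{-}T}$ proof for $\Pi_m$. Its *length* is the number of entries plus the number of rules created by the steps. For $K\subseteq\mathsf{atom}(\Pi)$, it is a *$K$-proof* if every atom of $\Pi$ that is unfolded belongs to $K$. New atoms may be unfolded freely.

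The proofs that use only extension steps are the $\mathsf{E\text{-}ASP\text{-}T}$ proofs of Järvisalo and Oikarinen, with their general extension rule. The other steps are classical in program transformation (Burstall and Darlington 1977; Tamaki and Sato 1984). Our folding is of the reversible kind (Gardner and Shepherdson 1991), and unfolding is the partial evaluation of Brass and Dix (1997). A related case split rule appears in Pettorossi et al. (2005).

**Example 4.2.** Suppose that a program contains $a\leftarrow b$, $b\leftarrow a$ and an atom $y$. Add $z\leftarrow{\sim}y$ and $p\leftarrow b,{\sim}z$ by extension. A case split replaces $a\leftarrow b$ by $a\leftarrow b,{\sim}y$ and $a\leftarrow b,{\sim}z$. Folding turns the last rule into $a\leftarrow p$. The new atom $p$ now lies on a loop, which extension alone can never achieve.

### 4.1 Rewriting and Unfounded Sets

Supported models pass forwards through a step, and unfounded sets pass backwards. We use this for both a simulation and a lower bound.

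**Lemma 4.3.** *Let $\Pi\Rightarrow\Pi'$.*

*(i) The completions of $\Pi$ and $\Pi'$ are equivalent, given $p\leftrightarrow\bigvee_iD_i$ in the case of an extension. Hence each supported model $M$ of $\Pi$ extends uniquely to a supported model $M'$ of $\Pi'$.*

*(ii) Let $U'\neq\emptyset$ be unfounded in $M'$ for $\Pi'$. Put $U=U'\cup\{b\}$ if the step unfolds an atom $b\in M$ and every true body of $b$ has a positive atom in $U'$. In all other cases put $U=U'\cap\mathsf{atom}(\Pi)$. Then $U$ is non-empty and unfounded in $M$ for $\Pi$.*

*Both statements have short derivations when $M$ and $U'$ are described by variables.*

*Proof.* (i): An extension adds exactly the stated equivalence. Any other step changes only the completion formulas for the head $h$. Both completions contain $z\leftrightarrow\neg y$, or $p\leftrightarrow D$, or $b\leftrightarrow\bigvee_iD_i$, according to the kind of step. Under this equivalence, the old body is equivalent to the disjunction of the new bodies.

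(ii): For an extension, $U$ is unfounded because the rules of $\Pi$ are unchanged and do not mention $p$. If $p\in U'$, then some $D_i$ is true, and it has a positive atom in $U'\cap\mathsf{atom}(\Pi)$. Thus $U\ne\emptyset$.

For the other steps, $M'=M$ and $U\supseteq U'$. The unchanged rules with head in $U'$ satisfy the condition for unfoundedness. If $b$ has been added, its rules satisfy the condition by the definition of $U$. It remains to check the replaced rule. Assume that its body is true and that $h\in U$. Then $h\in U'$.

- *Case split.* One of the two new bodies is true, and its positive part is $B^+$. So $B^+$ meets $U'$.
- *Folding.* Since $D$ is true, so is $p$. Hence $B^+$ meets $U'$ or $p\in U'$. In the second case, the rule $p\leftarrow D$ shows that $D^+$ meets $U'$.
- *Unfolding.* Suppose that $B^+$ misses $U'$. For each true $D_i$, the rule $h\leftarrow B\cup D_i$ shows that $D_i^+$ meets $U'$. As $b$ is true, $b\in U$.

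The set $U$ is defined by formulas of polynomial size. All the arguments above are case distinctions over rules and their literals, so they give short derivations. ∎

By the lemma, a stable model of $\Pi$ extends to one of $\Pi'$. So $\mathsf{R\text{-}ASP\text{-}T}$ is sound. It is complete because it contains $\mathsf{ASP\text{-}T}$.

### 4.2 The Extension Rule and Resolution Proofs

The following lemma adapts the construction in Theorem 5.1(ii) of Järvisalo and Oikarinen (2008), which names each clause of a proof by an atom.

**Lemma 4.4.** *Let $\Lambda$ be a set of unfounded-set clauses of $\Pi$. If $\mathsf{comp}(\Pi)\cup\Lambda$ has an $\mathsf{E\text{-}RES}$ proof of size $s$, then $\Pi$ has an $\mathsf{E\text{-}ASP\text{-}T}$ proof of length $O(s)$ with at most $|\Lambda|$ well-founded deductions.*

*Proof.* Let $C_1,\dots,C_m=\emptyset$ be the proof, without repeated clauses. We first represent each of its variables by an atom. For $x_B$, add $q_B\leftarrow B$. For an extension variable $e\equiv l_1\wedge l_2$, add $e\leftarrow l_1,l_2$ with the corresponding default literals. For each $i<m$, add a rule with a new head $f_i$ whose body says that all literals of $C_i$ are false. All these heads are new, so the clauses of $\mathsf{comp}(\Pi)\cup\Lambda$ remain admissible.

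Cut on $f_1,\dots,f_{m-1}$ in turn, always continuing below $\mathbf Ff_i$. This gives $m$ branches, and branch $i$ contains $\mathbf Ff_j$ for all $j<i$. For $i<m$ it also contains $\mathbf Tf_i$, from which we deduce that all literals of $C_i$ are false. For $i=m$ this holds vacuously. We close branch $i$ as follows.

(a) If $C_i$ is a resolvent, cut on the atom for the pivot. On each side, one premise $C_j$ has only false literals, and two deductions give $\mathbf Tf_j$. A weakening is treated in the same way without the cut. For an axiom, the branch is already closed.

(b) If $C_i$ is an extension clause, a constant number of deductions with $e\leftarrow l_1,l_2$ closes the branch.

(c) If $C_i\in\mathsf{comp}(\Pi)\cup\Lambda$, deduce the value of $B$ from that of $q_B$ for each $x_B$ in $C_i$. One deduction with $C_i$ then closes the branch.

Branch $i$ needs $O(1+|C_i|)$ new entries, and each clause of $\Lambda$ is used at most once. ∎

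## 5 Proof Complexity

We first compare the tableau systems with $\mathsf{E\text{-}RES}$. We then separate them from each other and examine which transformations are needed.

### 5.1 Relationship with Extended Resolution

For a directed graph $G$ and a set $K$, define
$$\mu(G,K)=\big|\{L\setminus K\mid L\in\mathsf{loop}(G)\}\big|.$$
Thus $\mu(G,\emptyset)$ is the number of loops, and $\mu(G,K)\le1$ if $K$ contains every vertex.

**Theorem 5.1.** *There is a polynomial $q$ with the following properties.*

*(i) If a normal program $\Pi$ has an $\mathsf{R\text{-}ASP\text{-}T}$ proof of length $\ell$, then $\mathsf{scomp}(\Pi)$ has an $\mathsf{E\text{-}RES}$ proof of size at most $q(|\Pi|+\ell)$. This applies in particular to $\mathsf{E\text{-}ASP\text{-}T}$ proofs.*

*(ii) Let $\Pi$ be a normal program, $K\subseteq\mathsf{atom}(\Pi)$ and $\mu=\mu(\mathsf{Dep}^+(\Pi),K)$. If $\mathsf{scomp}(\Pi)$ has an $\mathsf{E\text{-}RES}$ proof of size $s$, then $\Pi$ has a $K$-proof of length at most*
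$$O(s)+(\mu+1)\,q(|\Pi|)$$
*with at most $\mu$ well-founded deductions. For $K=\emptyset$, this is an $\mathsf{E\text{-}ASP\text{-}T}$ proof.*

*(iii) For every non-empty directed graph $G=(V,E)$, there is an unsatisfiable normal program $\Pi_G$ of size $O(|V|+|E|)$ whose positive dependency graph is $G$ together with $2|V|$ isolated vertices. The set $\mathsf{scomp}(\Pi_G)$ has an $\mathsf{E\text{-}RES}$ proof of size at most $q(|\Pi_G|)$. For every $K$, each $K$-proof for $\Pi_G$ contains at least $\mu(G,K)$ well-founded deductions.*

We prove the three parts in order.

*Proof of Theorem 5.1(i).* Let $\Pi=\Pi_0\Rightarrow\dots\Rightarrow\Pi_m$ be the steps of the proof. Then $m\le\ell$, and each $\Pi_i$ has at most $|\Pi|+\ell$ atoms and at most $|\Pi|+\ell$ rules.

We derive $\mathsf{scomp}(\Pi_{i+1})$ from $\mathsf{scomp}(\Pi_i)$. Introduce by extension the new atom, if there is one, the new body variables, and the circuit (1) for $\Pi_{i+1}$. Lemma 4.3(i) gives $\mathsf{comp}(\Pi_{i+1})$. By Lemma 3.1(i), the output of the new circuit is unfounded for $\Pi_{i+1}$. If it is non-empty, Lemma 4.3(ii) defines a non-empty unfounded set for $\Pi_i$. By Lemma 3.1(ii), this contradicts $\mathsf{scomp}(\Pi_i)$. So the output is empty. Each round appends a derivation of size polynomial in $|\Pi|+\ell$, and after $m$ rounds we have $\mathsf{scomp}(\Pi_m)$.

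Next, take a clause (2) of $\Pi_m$ that is used in the tableau, with its set $Z$, and assume that the clause is false. Put $u_a=a$ for $a\in Z$ and $u_a=\mathsf{false}$ otherwise. A true body of an atom in $Z$ is not external, so it has a positive atom in $Z$, and that atom is true. Thus $\mathsf{Unf}(u)$ and $u_h$ hold. By Lemma 3.1(ii), this contradicts $\mathsf{scomp}(\Pi_m)$.

Hence each of the at most $\ell$ clauses used in the tableau has a short derivation. Lemma 3.3 completes the proof. ∎

The difficulty in part (ii) is that a clause (2) concerns a fixed set $Z$, whereas $\mathsf{E\text{-}RES}$ can argue about an unfounded set that varies with the interpretation. The latter resembles substituting circuits for universal variables in quantified proof systems (Beyersdorff et al. 2020). We give each $a\in K$ a copy $\hat a$ that is true exactly when $a$ lies in the varying set. Rewriting then routes the recursion through the copies, so that the fixed set of all copies can stand for the varying part of the set.

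*Proof of Theorem 5.1(ii).* Let $A=\mathsf{atom}(\Pi)$ and $n=|A|$. Removing from $K$ the atoms that lie on no loop does not change $\mu$, so we may assume that each atom of $K$ heads a rule. List the sets $L\setminus K$ as $S_1,\dots,S_\mu$ in order of non-decreasing size, and put $W_j=S_j\cup K$. Throughout the proof, loops, $\mathsf{Unf}$ and the circuits $g^W$ refer to the original program $\Pi$, and "short" means polynomial in $|\Pi|$.

**Rewriting the program.** We proceed in four phases.

1. For $a\in K$, define
$$y_a^{\mu+1}=\mathsf{false},\qquad y_a^j=g_a^{W_j}\vee\big(y_a^{j+1}\wedge(g^{W_j}=\emptyset)\big)\quad(j=\mu,\dots,1).\tag{3}$$
So $y^1$ is the part in $K$ of the first non-empty set $g^{W_j}$. Add each gate $e\equiv l_1\wedge l_2$ of the circuits $g^{W_j}$ and (3) as an extension rule $e\leftarrow l_1,l_2$. Use a separate new atom $y_a$ for each output $y_a^1$. Then add, for $a\in K$,
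$$z_a\leftarrow{\sim}y_a\qquad\text{and}\qquad\hat a\leftarrow a,{\sim}z_a.$$
Let $\hat K=\{\hat a\mid a\in K\}$.

2. For each rule $h\leftarrow B$ of $\Pi$ with $h\ne\bot$, go through the atoms $b\in B^+\cap K$. Split the current rule into a case with ${\sim}y_b$ and a case with ${\sim}z_b$. In the second case, fold $b,{\sim}z_b$ into $\hat b$. Continue with the first case. In the end, $h\leftarrow B$ has been replaced by rules with a positive body atom in $\hat K$ and by the single rule $h\leftarrow B^*$, where
$$B^*=B\cup\{{\sim}y_b\mid b\in B^+\cap K\}.$$

3. For each $a\in K$, unfold $a$ in $\hat a\leftarrow a,{\sim}z_a$.

4. For each $j$, add a new atom $w_j$ with the rules $w_j\leftarrow c$ for $c\in S_j\cup\hat K$. This set is non-empty because loops are non-empty.

Call the result $\Pi'$. The four phases create $(\mu+1)|\Pi|^{O(1)}$ rules and unfold only atoms of $K$. If $K=\emptyset$, they use only extension.

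Let $Z_j=\{w_j\}\cup S_j\cup\hat K$. By construction, every external body of $Z_j$ in $\Pi'$ arises from a rule $h\leftarrow B$ of $\Pi$ with $B^+\cap S_j=\emptyset$, and has the form
$$B^*\ \text{ with }h\in S_j,\qquad\text{or}\qquad B^*\cup\{{\sim}z_h\}\ \text{ with }h\in K.\tag{4}$$
Let $\Lambda$ consist of the following $\mu$ unfounded-set clauses of $\Pi'$:
$$\lambda_j=\{\bar w_j\}\cup\{x_D\mid D\in\mathsf{eb}(Z_j)\}.$$
We will derive $\mathsf{scomp}(\Pi)$ from $\mathsf{comp}(\Pi')\cup\Lambda$ in size $(\mu+1)|\Pi|^{O(1)}$. Appending the given proof and applying Lemma 4.4 to $\Pi'$ then proves (ii).

**Recovering the completion.** From $\mathsf{comp}(\Pi')$ we obtain each gate definition, and each implication $c\to w_j$ for $c\in S_j\cup\hat K$, in constant size. Phases 2 and 3 consist of $O(|\Pi|)$ steps. They involve only rules for the atoms in $A\cup\hat K$ and the atoms $z_a$, and these rules have total size $|\Pi|^{O(1)}$. We apply the equivalences in the proof of Lemma 4.3(i) backwards and introduce any missing body variables by extension. This gives short derivations of $\mathsf{comp}(\Pi)$ and of
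$$z_a\leftrightarrow\neg y_a,\qquad\hat a\leftrightarrow a\wedge y_a\qquad(a\in K).$$

**Reducing to loops.** The following claim formalizes the familiar reduction to strongly connected components (Lin and Zhao 2004).

*Claim.* Let $W\subseteq A$. Suppose that $g^{W_i}=\emptyset$ has been derived whenever $S_i=L\setminus K$ for a loop $L\subseteq W$. Then
$$\mathsf{Unf}(u)\wedge(u\subseteq W)\to(u=\emptyset)$$
has a short derivation that uses at most $n$ of these facts.

To prove it, list the strongly connected components $Q_1,\dots,Q_r$ of the subgraph induced by $W$ so that edges between components lead to earlier ones. Assume $\mathsf{Unf}(u)$ and $u\subseteq W$. We derive $u\cap Q_k=\emptyset$ by induction on $k$.

A true body of an atom in $u\cap Q_k$ has a positive atom in $u$. This atom lies in $Q_k$ or in an earlier component, and the induction hypothesis excludes the latter. Hence $\mathsf{Unf}(u\cap Q_k)$ holds. There are two cases.

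- If $Q_k$ is a loop, let $Q_k\setminus K=S_i$. Then $Q_k\subseteq W_i$, and Lemma 3.1(ii) gives $u\cap Q_k\subseteq g^{W_i}=\emptyset$.
- Otherwise $Q_k=\{h\}$ and there is no edge from $h$ to itself. If $u_h$ holds, then $h$ is true, and the completion gives it a true body. That body does not contain $h$ positively, contrary to $\mathsf{Unf}(u\cap Q_k)$.

This proves the claim.

**The main induction.** For $j=1,\dots,\mu+1$, we derive
$$g^{W_i}=\emptyset\quad(i<j),\qquad\qquad y_a\leftrightarrow y_a^j\quad(a\in K).\tag{5}$$
For $j=1$, this is the definition of $y_a$. Suppose that (5) has been derived for some $j\le\mu$. Put $u=g^{W_j}$. By Lemma 3.1(i), $\mathsf{Unf}(u)$ and $u\subseteq W_j$ hold. Assume for a contradiction that $u\ne\emptyset$. Then (3) and (5) give
$$y_a\leftrightarrow u_a\qquad(a\in K).\tag{6}$$

First, $S_j\subseteq u$. Indeed, let $v\in S_j$. Every loop $L\subseteq W_j\setminus\{v\}$ has $L\setminus K\subsetneq S_j$, so $L\setminus K=S_i$ for some $i<j$. The claim for $W=W_j\setminus\{v\}$ shows that $\neg u_v$ would imply $u=\emptyset$.

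Second, every body in (4) is false. Suppose that one is true, so that $B$ is true. Then $u_h$ holds. For $h\in S_j$ we have just shown this. For $h\in K$ it follows from $\neg z_h$, which gives $y_h$, and from (6). By $\mathsf{Unf}(u)$, some $b\in B^+$ lies in $u$. Since $u\subseteq S_j\cup K$ and $B^+\cap S_j=\emptyset$, we have $b\in K$. Now (6) gives $y_b$, contrary to ${\sim}y_b\in B^*$.

The clause $\lambda_j$ therefore yields $\neg w_j$. On the other hand, some atom $a$ lies in $u$, and it is true. If $a\in S_j$, then $w_j$ follows directly. If $a\in K$, then (6) gives $y_a$, hence $\hat a$, and again $w_j$ follows. This contradiction proves $g^{W_j}=\emptyset$. By (3), $y_a^j\leftrightarrow y_a^{j+1}$, so (5) holds for $j+1$.

Each round is short, since it refers to at most $n^2$ earlier circuits. Its new conclusions are $O(n)$ clauses of at most two literals. We convert each round into $\mathsf{E\text{-}RES}$ separately, so the rounds have total size $\mu|\Pi|^{O(1)}$.

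Finally, introduce $g^A$ by extension. Lemma 3.1(i) and the claim for $W=A$ give $g^A=\emptyset$. All clauses of $\mathsf{scomp}(\Pi)$ have now been derived. ∎

*Proof of Theorem 5.1(iii).* The atoms of $\Pi_G$ are the vertices $v\in V$ and further atoms $i_v$ and $o_v$, read as "in" and "out". The rules are
$$\begin{aligned}
&i_v\leftarrow{\sim}o_v,\qquad o_v\leftarrow{\sim}i_v,\qquad v\leftarrow{\sim}i_v,\qquad\bot\leftarrow{\sim}v&&(v\in V),\\
&v\leftarrow w,{\sim}o_w&&((v,w)\in E),\\
&\bot\leftarrow\{{\sim}i_v\mid v\in V\}.
\end{aligned}$$
The size and the dependency graph are as stated.

The completion implies that every vertex is true, that $o_v\leftrightarrow\neg i_v$, and that some $i_v$ holds. Put $u_v=i_v$ for $v\in V$, and let $u$ be false on the other atoms. If $u_v$ holds, then the body $\{{\sim}i_v\}$ is false. If a body $\{w,{\sim}o_w\}$ is true, then $u_w$ holds. So $\mathsf{Unf}(u)$ and $u\ne\emptyset$ have short derivations, and Lemma 3.1(ii) gives a short refutation of $\mathsf{scomp}(\Pi_G)$. In particular, $\Pi_G$ is unsatisfiable.

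For $L\in\mathsf{loop}(G)$, let
$$M_L=V\cup\{i_v\mid v\in L\}\cup\{o_v\mid v\in V\setminus L\}.$$
This is a supported model, since each vertex of $L$ has a successor in $L$. We claim that
$$\text{every non-empty set that is unfounded in }M_L\text{ equals }L.\tag{7}$$
Each atom of $M_L\setminus L$ has a true body without positive atoms, so an unfounded set $U$ is contained in $L$. If $v\in U$, $w\in L$ and $(v,w)\in E$, then the true body $\{w,{\sim}o_w\}$ forces $w\in U$. As $L$ is strongly connected, (7) follows.

Now take a $K$-proof with final program $\Pi_m$. By Lemma 4.3(i), $M_L$ extends to a supported model $M_L'$ of $\Pi_m$. Let $U'\neq\emptyset$ be unfounded in $M_L'$ for $\Pi_m$, and trace it back through the steps by Lemma 4.3(ii). Its intersection with $V$ changes only by gaining elements of $K$, and by (7) the set reached at the end is $L$. Hence
$$(U'\cap V)\setminus K=L\setminus K.\tag{8}$$

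For each well-founded deduction of the tableau, fix a set $Z$ as in (2). Follow the branch that agrees with $M_L'$ at every cut. This branch is closed, so it has a first entry that is false in $M_L'$. That entry is deduced by a clause that is false in $M_L'$. Since $M_L'$ is supported, the deduction is well-founded.

For this deduction, $h$ is true in $M'_L$ and all external bodies of $Z$ are false. So $Z\cap M_L'$ is non-empty and unfounded in $M_L'$. Since $V\subseteq M_L'$, equation (8) gives
$$(Z\cap V)\setminus K=L\setminus K.$$
The left side depends only on the deduction. Thus distinct sets $L\setminus K$ require distinct well-founded deductions. ∎

The two extreme choices of $K$ give the following consequences.

**Corollary 5.2.** *On all normal logic programs, $\mathsf{R\text{-}ASP\text{-}T}$ is polynomially equivalent to $\mathsf{E\text{-}RES}$ under $\mathsf{scomp}$. This remains true if each proof may contain at most one well-founded deduction.*

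*Proof.* Apply Theorem 5.1(i), and Theorem 5.1(ii) with $K=\mathsf{atom}(\Pi)$. ∎

**Corollary 5.3.** *Let $\mathcal G$ be a class of directed graphs that is closed under adding isolated vertices. On the normal programs with positive dependency graph in $\mathcal G$, the system $\mathsf{E\text{-}ASP\text{-}T}$ is polynomially equivalent to $\mathsf{E\text{-}RES}$ under $\mathsf{scomp}$ if and only if the number of loops of the graphs in $\mathcal G$ is bounded by a polynomial in their number of vertices.*

*Proof.* Take $K=\emptyset$. Parts (i) and (ii) of Theorem 5.1 show that the bound is sufficient, and part (iii) shows that it is necessary. ∎

For a tight program we have $\mu=0$, and the proof of part (ii) gives a short derivation of $\mathsf{scomp}(\Pi)$ from $\mathsf{comp}(\Pi)$. So the acyclic case of Corollary 5.3 recovers the correspondence of Järvisalo and Oikarinen (2008, Theorem 5.1).

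### 5.2 Stars Separate Rewriting from Extension

Let $G_n$ be the star with centre $c$ and $n\ge1$ leaves, with edges in both directions. Its loops consist of $c$ and a non-empty set of leaves, so there are $2^n-1$ of them.

**Theorem 5.4.** *The programs $\Pi_{G_n}$ have size $O(n)$ and the following properties.*

*(i) They have $\mathsf{R\text{-}ASP\text{-}T}$ proofs of length $O(n)$ whose only steps are $n$ unfoldings.*

*(ii) Every $\mathsf{R\text{-}ASP\text{-}T}$ proof with at most $k$ unfoldings has length at least $(2^n-1)/2^k$. In particular, every $\mathsf{E\text{-}ASP\text{-}T}$ proof has length at least $2^n-1$.*

*(iii) Every ASP-DRUPE proof contains at least $2^n-1$ loop additions.*

*Proof.* (i): For each leaf $w$, unfold $w$ in $c\leftarrow w,{\sim}o_w$. This gives the rules
$$c\leftarrow{\sim}i_w,{\sim}o_w\qquad\text{and}\qquad c\leftarrow c,{\sim}o_c,{\sim}o_w.$$
In the tableau, deduce $\mathbf Tv$ for every vertex $v$ from the rule $\bot\leftarrow{\sim}v$. Cut on each body $\{{\sim}i_w,{\sim}o_w\}$ in turn. The true side closes in constantly many entries, using $i_w\leftarrow{\sim}o_w$.

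On the remaining branch, a well-founded deduction with $Z=\{c\}$ gives $\mathbf T\{{\sim}i_c\}$. From this we deduce $\mathbf Fi_c$, $\mathbf To_c$ and $\mathbf F\{c,{\sim}o_c\}$. Each leaf $w$ now has only one body that can be true, so we deduce $\mathbf T\{{\sim}i_w\}$ and $\mathbf Fi_w$. The last rule of $\Pi_{G_n}$ closes the branch.

(ii): Such a proof is a $K$-proof with $|K|\le k$. At most $2^{|K|}$ loops have the same set $L\setminus K$, so Theorem 5.1(iii) gives the bound.

(iii): An ASP-DRUPE proof derives a contradiction by sound propositional inferences from the completion, definitions of fresh variables, and the loop nogoods that it explicitly adds (Alviano et al. 2019, Section 3.1). A loop nogood corresponds to a clause (2) in which $Z$ is a loop. Each $M_L$ satisfies the completion and extends to the defined variables, so it must violate an added loop nogood. By (7), the loop of that nogood is $L$. ∎

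### 5.3 Parity Constraints Separate Extended ASP Tableaux from ASP Tableaux

The pigeonhole programs of Järvisalo and Oikarinen have size $\Theta(n^3)$, and their separation is polynomial versus exponential in $n$. We improve it to linear versus exponential in the size of the program. The hardness of parity constraints on expanders is due to Urquhart (1987), and quasilinear proofs for reordering parity constraints were given by Chew and Heule (2020). Our observation is that monotone expanders need no reordering.

**Theorem 5.5.** *For infinitely many $n$, there is a tight program of size $O(n)$ whose shortest proofs have length*

*(i) $O(n)$ in $\mathsf{E\text{-}ASP\text{-}T}$, and*

*(ii) $2^{\Omega(n)}$ in $\mathsf{ASP\text{-}T}$.*

*Proof.* We use the expanders of Bourgain and Yehudayoff (2013), in the form given by Dujmović et al. (2016, Corollary 7). There are constants $d$ and $\varepsilon>0$ and, for infinitely many $n$, a bipartite graph $H$ with two ordered sides of size $n$ such that:

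- the edges are partitioned into $d$ matchings, and the edges of each matching occur in the same order on both sides;
- every set $S$ of at most $n/2$ vertices on one side has at least $(1+\varepsilon)|S|$ neighbours.

Give one vertex the charge $1$ and all others the charge $0$. The Tseitin formula $\tau$ has a variable for each edge. Its clauses state that the sum modulo 2 of the edges at each vertex equals the charge. Our program has the rule $a_l\leftarrow{\sim}a_{\bar l}$ for each literal $l$ over these variables. For each $C\in\tau$, it has the rules
$$\bot\leftarrow{\sim}c_C\qquad\text{and}\qquad c_C\leftarrow{\sim}a_{\bar l}\quad(l\in C).$$
It has size $O(n)$, and it is tight because no body contains a positive atom.

(i): Each clause of $\tau$, with $a_x$ in place of $x$, follows from the completion in constant size. By Lemma 4.4, it suffices to refute $\tau$ in size $O(n)$.

Let $x_{k,1},\dots,x_{k,m_k}$ be the edges of matching $k$ in order. With $O(n)$ gates, define $s_{k,0}=0$ and $s_{k,t}=s_{k,t-1}\oplus x_{k,t}$. Fix one side of $H$. Its first $i$ vertices meet an initial segment of matching $k$, of length $t_k(i)$, say. For $i=0,\dots,n$, derive the clauses stating that $\bigoplus_{k=1}^d s_{k,t_k(i)}$ equals the total charge of these $i$ vertices. Each round is an implication involving $O(d)$ variables, so it has a derivation of constant size.

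Do this for both sides. The same sum $\bigoplus_k s_{k,m_k}$ is then shown to equal both $0$ and $1$.

(ii): Let $n\geq2$, and let $X$ be a set of vertices with $0<|X|\le n$. Let $X_1$ and $X_2$ be its parts on the two sides, with $|X_1|\ge|X_2|$. Choose $S\subseteq X_1$ of size $\min(|X_1|,\lfloor n/2\rfloor)$. Then $|S|\ge|X_2|$ and $|S|\ge|X|/3$, so at least $\varepsilon|X|/3$ edges leave $X$.

Thus $H$ is connected, and $\Omega(n)$ edges leave every set that contains between one third and two thirds of the vertices. For bounded-degree graphs with these properties, every resolution refutation of $\tau$ has $2^{\Omega(n)}$ clauses (Ben-Sasson and Wigderson 2001).

Since no body has a positive atom, every clause (2) of our program is a weakening of a clause of the completion. By Lemma 3.3, an $\mathsf{ASP\text{-}T}$ proof of length $\ell$ gives a resolution refutation of the clausal completion with $O(\ell)$ clauses. Substitute $l$ for $a_l$ and $\mathsf{true}$ for $c_C$. For each body variable, substitute the resulting value of its single literal. Every clause of the completion becomes true, tautological, or a clause of $\tau$. Substituting literals and constants does not lengthen resolution refutations, so $\ell=2^{\Omega(n)}$. ∎

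Every unsatisfiable program of size $O(n)$ has an $\mathsf{ASP\text{-}T}$ proof of length $2^{O(n)}$. The separations in Theorems 5.4 and 5.5 are therefore optimal up to the constant in the exponent.

### 5.4 Program Transformation and Complexity

Järvisalo and Oikarinen showed that simplifying a program can lengthen its proofs exponentially. Theorem 5.4 shows an opposite effect. Unfolding, a standard simplification step (see Eiter et al. 2004), can shorten proofs exponentially even when extension, case splits and folding are freely available. Folding cannot be omitted from Corollary 5.2 either.

**Proposition 5.6.** *If every vertex of $G$ has an edge to itself, then every $\mathsf{R\text{-}ASP\text{-}T}$ proof for $\Pi_G$ without folding contains at least $|\mathsf{loop}(G)|$ well-founded deductions.*

*Proof.* Fix a loop $L$. For each $v\in L$, every program in the proof has a rule $v\leftarrow B$ with $B^+=\{v\}$ whose body is true in the extension of $M_L$. Initially this is $v\leftarrow v,{\sim}o_v$. A case split leaves one such rule, and unfolding does not apply to it.

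Trace a non-empty unfounded set back as in the proof of Theorem 5.1(iii). Any vertex $b$ that is added on the way belongs to $L$, by (7). It is added only if every true body of $b$ has a positive atom in the current set. By the rule just described, $b$ is then in the set already. So (8) holds with $K=\emptyset$, and the rest of that proof is unchanged. ∎

Recursive definitions are no substitute for rewriting. Suppose that an extension may add any set of rules whose heads are new atoms, with the new atoms allowed to occur positively in the bodies. Extend $M$ by the least set of new atoms that is closed under these rules. The result is a supported model. No non-empty unfounded set consists of new atoms alone, as its earliest derived member shows. Non-empty unfounded sets therefore still restrict to non-empty unfounded sets of the old program, and the lower bound of Theorem 5.1(iii) remains valid.

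## 6 Conclusions

On normal logic programs, Extended ASP Tableaux is polynomially simulated by Extended Resolution, and its worst-case overhead in the converse direction is governed by the number of loops. The overhead can be exponential in the size of the program, also for ASP-DRUPE. Case splits, folding and unfolding remove it. The number $\mu(G,K)$ gives the exact worst-case number of well-founded deductions when, among the original atoms, only those in $K$ may be unfolded.

These results concern the existence of proofs, and they do not tell a solver which transformations to choose. We also leave open whether case splits can be omitted from Corollary 5.2, and whether a similar local calculus exists for disjunctive programs.
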